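# Sharp Inequalities for the Noise Sensitivity of Classifiers: How Abruptly Can a Diagnostic Assay Fail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the transfer of diagnostic assays between instruments, we determine how quickly measurement noise can degrade an optimal classifier. Patrone and Kearsley control classification error and prevalence uncertainty by the largest Gershgorin radius of a confusion matrix. For two classes, they show that its optimal value $\rho^\star(t)$ is nondecreasing in the variance $t$ of added Gaussian noise. We find, up to absolute constants, the largest possible slope of $\rho^\star$ against $\log t$. For $c$ log-concave classes in $\mathbb R^n$ it is
$$\sqrt L\,\log(en/L),\qquad L=\min\{n,\log c\}.$$
The upper bound holds for the entire confusion matrix. For every $n$ and $c$, we construct smooth log-concave assays that pass from nearly perfect to nearly losing diagonal dominance at this rate. In the binary setting the answer is $\log(en)$, and it rises to $\sqrt n$ if just one density is unrestricted.

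## 1. Introduction

A diagnostic assay is often validated on one instrument and deployed on others that are somewhat noisier. Its guarantees are useful only if they survive this change. One would therefore like to know whether a small relative increase in noise can turn an excellent assay into a useless one, and which features of the assay decide this.

Patrone and Kearsley [1] provide a setting for this question. They bound classification error and the variance of prevalence estimates in terms of the largest Gershgorin radius $\rho_{\max}$, with the variance bound requiring $\rho_{\max}<1/2$. They propose ranking assays by the minimum $\rho^\star$ of this radius. Their Lemma 5 shows that Gaussian noise cannot decrease $\rho^\star$ in the binary case, and Blackwell's comparison of experiments [2] gives the same for any number of classes. Neither result limits the size of the increase. The authors also observe that diagnostic densities tend to be smooth and unimodal. We formalize this by log-concavity.

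Several other works bear on the question. For Gaussian codes with exponentially many words, a transition of relative width $n^{-1/2}$ is classical [3]. Isoperimetry and curvature have been used to show that transitions *must* be abrupt [4, 5], whereas we ask how abrupt they *can* be. Le Cam [6] and Axelrod et al. [7] bound the value of additional observations, which for Gaussian location models amounts to lowering the noise. Closest to our method, Klartag and Putterman [8] prove that $\chi^2$-type quantities are log-convex along the heat flow of a log-concave measure; see also [9]. To our knowledge, none of these determines the rate for log-concave classes, even for two.

Here we determine that rate. Theorem 1 shows that $\rho^\star$ has slope $O(\sqrt L\log(en/L))$ against $\log t$, and Theorem 2 gives matching examples. Thus Lemma 5 of [1] can be strengthened to a two-sided inequality, but not to a dimension-free one, even for two smooth, strictly log-concave densities. For a fixed number of such classes, the dimension costs exactly one logarithm. Both theorems extend to classes that are mixtures of log-concave components.

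The main technical idea is to remove a little noise by pretending that the sample belongs to a guessed class. The guess is made from a slightly noisier copy of the measurement, so the guessed and true classes are typically within divergence $O(\log c)$ of each other. Log-concavity then limits how quickly that divergence can change. We use the conditioning behind stochastic localization [8, 10], the heat-flow map of Kim and Milman [11], and an adaptation of the Bochner argument of [8]. The examples hide a random code in high-frequency ripples on a Gaussian density and are analyzed with standard coding estimates [3, 12].

As in [1], the densities are assumed known and the noise is Gaussian with a fixed covariance shape. Our rates are sharp only up to constants, which we have not optimized.

Section 2 gives definitions and standard facts. Section 3 proves the upper bound, and Section 4 constructs the extremal assays. Section 5 discusses consequences and open directions.

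## 2. Background, Definitions, and Assumptions

### 2.1. Mathematical Context: Assays with Instrument Noise

Let $\gamma_t$ be the density of $N(0,t\mathrm I)$, and write $f_t=f*\gamma_t$. Noise with covariance $t\Phi$, $\Phi$ positive definite, reduces to this case by a linear map, which preserves log-concavity.

**Definition 1.** An **assay** is a list of probability densities $p_1,\dots,p_c$ on $\mathbb R^n$. For $t>0$, let $\mathcal M(t)$ be the set of confusion matrices $P_{j,k}=\int_{D_j}p_{k,t}$ induced by measurable partitions $\{D_1,\dots,D_c\}$ of $\mathbb R^n$. The **optimal Gershgorin radius** is
$$\rho^\star(t)=\min_{\mathrm P\in\mathcal M(t)}\max_k\,(1-P_{k,k})=\min_{\mathrm P\in\mathcal M(t)}\tfrac12\|\mathrm I-\mathrm P\|_1 ,$$
where $\|\cdot\|_1$ is the largest absolute column sum.

The Dvoretzky–Wald–Wolfowitz theorem [13] states that, for finitely many nonatomic probability measures, this set of matrices is compact and convex.

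**Definition 2.** An assay has **complexity at most** $m\ge2$ if every $p_k$ is a convex combination of $m$ fixed log-concave densities. We set
$$\Lambda(n,m)=\sqrt L\,\log(en/L),\qquad L=\min\{n,\log m\}.$$

An assay with $c$ log-concave classes has complexity at most $c$. Note that $\Lambda(n,m)\le2\sqrt n$.

**Definition 3.** A **decision problem** consists of densities $f_1,\dots,f_m$, a probability vector $w$, and a finite array of costs $A_{j,k}\in[0,1]$. Draw $K\sim w$ and $X\sim f_K$, and put $Y_t=X+\eta_t$, where $\eta$ is an independent standard Brownian motion. The **risk** is the least expected cost of a decision $j$ based on $Y_t$:
$$R(t)=\int\min_j\sum_kA_{j,k}\,w_k\,f_{k,t}.$$

### 2.2. Key Properties of Risks and Log-Concave Densities

Two properties follow directly from Definition 3.

- **(R1)** The risk is nondecreasing in $t$. It is unchanged if a diffeomorphism is applied to the observation.
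- **(R2)** Replacing the conditional densities $g_k$ of the observation by $g_k'$ changes the risk by at most $\frac12\sum_kw_k\|g_k-g_k'\|_{L^1}$.

Since $t\,\partial_t\gamma_t=\frac12(|x|^2/t-n)\gamma_t$ has $L^1$ norm at most $\sqrt{n/2}$, every decision problem satisfies
$$0\le R(t')-R(t)\le\sqrt{n/8}\,\log(t'/t),\qquad 0<t<t'.\tag{1}$$
In particular, $R$ is continuous.

Say that a density $\mu$ has **width** $v$ if $\mu/\gamma_v$ is log-concave. Write $\mathrm{KL}(\nu|\mu)=\int\nu\log(\nu/\mu)$ and $\mathcal I(\nu|\mu)=\int\nu\,|\nabla\log(\nu/\mu)|^2$. The following facts are standard [8, 14].

- **(S1)** If $\mu$ has width $v$, then $\operatorname{Var}_\mu\varphi\le v\,\mathrm E_\mu|\nabla\varphi|^2$. In particular $\operatorname{Cov}\mu\preceq v\mathrm I$. For $b$-Lipschitz $\varphi$ and $x>0$, one has $\mu(\varphi>\mathrm E_\mu\varphi+x)\le e^{-x^2/(2vb^2)}$.
- **(S2)** If $\mu$ has width $v$, then $W_2^2(\nu,\mu)\le2v\,\mathrm{KL}(\nu|\mu)\le v^2\,\mathcal I(\nu|\mu)$, where $W_2$ is the quadratic Wasserstein distance.
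- **(S3)** Let $f$ be log-concave, $0\le s<t$ and $\tau=t-s$. The density $\nu_y(z)\propto f_s(z)\gamma_\tau(y-z)$ has width $\tau$, and
$$\nabla\log f_t(y)=\frac{\operatorname{mean}\nu_y-y}{\tau},\qquad \nabla^2\log f_t(y)=\frac{\operatorname{Cov}\nu_y}{\tau^2}-\frac{\mathrm I}{\tau}.$$
Thus $0\preceq-\nabla^2\log f_t\preceq \mathrm I/t$. If $f$ has width $1$, then $f_t$ has width $1+t$.
- **(S4)** For a smooth positive density $\mu$, put $\mathcal L_\mu h=\Delta h+\nabla\log\mu\cdot\nabla h$. Bochner's identity reads
$$\mathrm E_\mu(\mathcal L_\mu h)^2=\mathrm E_\mu\big[\|\nabla^2h\|_{\rm HS}^2-\nabla^2\log\mu\,(\nabla h,\nabla h)\big].$$

For log-concave $f$, the density $f_t$ decays exponentially and all derivatives of $\log f_t$ grow at most polynomially, locally uniformly in $t>0$; see [8, Lemma 2.2]. This justifies our uses of (S4), of integration by parts, and of differentiation under integrals.

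## 3. Bounds on the Growth of the Gershgorin Radius

We first record the effect of revealing a noisier measurement.

**Lemma 1 (Conditioning).** *Fix a decision problem and $T>0$. Let $R^y$ be the risk of the problem with the same costs and with*
$$w_k^y=\Pr(K=k\mid Y_T=y),\qquad f_k^y(x)\propto f_k(x)\gamma_T(y-x).$$
*For $0<t<T$, put $u_T(t)=tT/(T-t)$. Given $K=k$ and $Y_T=y$, the vector $(TY_t-ty)/(T-t)$ has density $f^y_{k,u_T(t)}$. Moreover,*
$$R(t)=\mathrm E\,R^{Y_T}(u_T(t)).$$

*Proof.* The bridge $\eta_t-(t/T)\eta_T$ is independent of $(K,X,Y_T)$ and has covariance $t(T-t)T^{-1}\mathrm I$. The first claim follows from
$$\frac{TY_t-tY_T}{T-t}=X+\frac{T}{T-t}\Big(\eta_t-\frac tT\eta_T\Big).$$
Since $K\to Y_t\to Y_T$ is a Markov chain, observing $Y_T$ in addition to $Y_t$ does not change the risk. Conditioning on $Y_T$ gives the second claim. ∎

The next lemma removes noise by following the flow that would be exact for one reference density.

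**Lemma 2 (Reference Flow).** *Let $f_1,\dots,f_m$ and $g$ be log-concave densities. For $0<t<t'$,*
$$R(t')-R(t)\le\tfrac32\log(t'/t)\sum_kw_k\,\mathrm{KL}(f_{k,t/2}\,|\,g_{t/2})^{1/2}.$$

*Proof.* By (S3), the smooth field $-\frac12\nabla\log g_r$ is uniformly Lipschitz for $r\in[t,t']$. It therefore generates diffeomorphisms $S_r$ with $S_t=\mathrm{id}$. Fix $f=f_k$, and put
$$h_r=\log(f_r/g_r),\qquad \tilde f_r=(f_r\circ S_r)\det DS_r .$$
Then $\tilde f_r$ is the density of $S_r^{-1}(Y_r)$ given $K=k$. The heat equation gives
$$\partial_r\tilde f_r=\tfrac12\big[\nabla\cdot(f_r\nabla h_r)\big]\circ S_r\;\det DS_r .$$
Since $\nabla\cdot(f_r\nabla h_r)=f_r\mathcal L_{f_r}h_r$, it follows that
$$\|\tilde f_{t'}-f_t\|_{L^1}\le\frac12\int_t^{t'}\|\mathcal L_{f_r}h_r\|_{L^2(f_r)}\,dr.\tag{2}$$

Let $s=t/2$, $\tau=r-s\ge r/2$ and $H=\mathrm{KL}(f_s|g_s)$. Form $\nu_y$ and $\nu_y'$ from $f_s$ and $g_s$ as in (S3), and put $\delta(y)=W_2(\nu_y,\nu'_y)$. By (S2) and the chain rule for relative entropy,
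$$\int\delta^2f_r\le2\tau\int\mathrm{KL}(\nu_y|\nu'_y)f_r(y)\,dy\le2\tau H.$$

For an optimal coupling $(Z,Z')$ of $\nu_y$ and $\nu'_y$, write
$$\operatorname{Cov}Z-\operatorname{Cov}Z'=\operatorname{Cov}(Z-Z',Z)+\operatorname{Cov}(Z',Z-Z').$$
Both $Z$ and $Z'$ have covariance at most $\tau\mathrm I$. Applying Cauchy–Schwarz to each coordinate of $Z-Z'$ shows that each term on the right has Hilbert–Schmidt norm at most $\sqrt\tau\,\delta$. Hence (S3) gives
$$|\nabla h_r|\le\delta/\tau,\qquad\|\nabla^2h_r\|_{\rm HS}\le2\delta/\tau^{3/2}.$$
By (S4),
$$\|\mathcal L_{f_r}h_r\|^2_{L^2(f_r)}\le\Big(\frac4{\tau^3}+\frac1{r\tau^2}\Big)2\tau H\le\frac{36H}{r^2}.$$
Thus (2) is at most $3\sqrt H\log(t'/t)$. Now apply (R1) and (R2). ∎

The dimension enters only through the following estimate.

**Lemma 3 (Fisher Information Bound).** *Let $f$ and $g$ have width $1$, and put $D(t)=-\log\int\sqrt{f_tg_t}$. Let $0<L\le n$ and $\ell=2+\frac12\log(n/L)$. For $5\le s\le T$,*
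$$\mathcal I(f_s|g_s)\le18\,\ell\,e^{\ell(T-s)}\,\big(D(T)+L\big).$$

*Proof.* Assume $f\ne g$, so that $f_t\ne g_t$ for all $t$. For $\alpha\in[0,1]$ and $t\ge3$, define
$$h=\log\frac{f_t}{g_t},\quad G=|\nabla h|^2,\quad \phi=\alpha\log f_t+(1-\alpha)\log g_t,\quad \psi=\log\int e^\phi,\quad \kappa=\frac{\alpha(1-\alpha)}2 .$$
Expectations below refer to $\mu=e^{\phi-\psi}$, which has width $1+t$. Put $J=\mathrm EG$ and $Q=\mathrm E(\mathcal L_\mu h)^2$.

By (S3), $\|\nabla^2h\|_{\rm op}\le1/(t(1+t))$. Hence (S1) gives
$$\operatorname{Var}h\le(1+t)J,\qquad \operatorname{Var}G\le\frac{4J}{t^2(1+t)},\qquad|\partial_\alpha J|=|\operatorname{Cov}(h,G)|\le\frac{2J}t.\tag{3}$$

*Evolution in $t$.* The heat equation yields
$$\partial_te^\phi=\tfrac12\Delta e^\phi+\kappa Ge^\phi,\qquad \partial_th=\tfrac12\Delta h+\nabla\phi\cdot\nabla h+(\tfrac12-\alpha)G .$$
Therefore $\partial_t\psi=\kappa J$, and
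$$\partial_tG=\tfrac12\Delta G+\nabla\phi\cdot\nabla G-\|\nabla^2h\|_{\rm HS}^2+\big[2\nabla^2\phi+(2-4\alpha)\nabla^2h\big](\nabla h,\nabla h).$$
When we differentiate $\int Ge^\phi$, the terms $\frac12G\Delta e^\phi+e^\phi(\frac12\Delta G+\nabla\phi\cdot\nabla G)$ integrate to zero. Using (S4), (3) and $\kappa\le1/8$, we find
$$\begin{aligned}\partial_tJ&=-Q+\kappa\operatorname{Var}G+\mathrm E\big[\nabla^2\phi+(2-4\alpha)\nabla^2h\big](\nabla h,\nabla h)\\&\le-Q+\frac J{1+t}\Big(\frac1{2t^2}-1+\frac2t\Big)\le-Q.\end{aligned}$$

*Averaging over $\alpha$.* Put $F(t)=-\int_0^1\psi\,d\alpha>0$. The function $\psi$ vanishes at $\alpha=0,1$, and $\partial_\alpha^2\psi=\operatorname{Var}h$. Integration by parts in $\alpha$ and the preceding formulas give
$$F=\int_0^1\kappa\operatorname{Var}h\,d\alpha,\qquad -F'=\int_0^1\kappa J\,d\alpha,\qquad F''\ge\int_0^1\kappa Q\,d\alpha .$$
Also, $J=-\mathrm E[(h-\mathrm Eh)\mathcal L_\mu h]\le(Q\operatorname{Var}h)^{1/2}$. By Cauchy–Schwarz in $\alpha$,
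$$(F')^2\le F\int_0^1\kappa Q\,d\alpha\le FF''.\tag{4}$$
Hence the decay rate $\beta=-F'/F$ is nonincreasing on $[3,\infty)$.

On the other hand, (S3) and (S4) give $Q\le n+J$. The first inequality in (4) then yields $\beta^2\le n/F+\beta$, so that $\beta\le1+\sqrt{n/F}$.

*Improving the square root to a logarithm.* For $t\ge5$, monotonicity of $\beta$ implies $F(t-2)\ge e^{2\beta(t)}F(t)$. Therefore
$$\beta(t)\le\beta(t-2)\le1+e^{-\beta(t)}\sqrt{n/F(t)}.$$
It follows that either $\beta\le2$ or $\beta\le\frac12\log(n/F)$. In both cases $\beta\le\ell+\frac12\log^+(L/F)$, and so
$$-F'\le\ell\,(F+L)\qquad\text{on }[5,\infty).$$
Grönwall's inequality now gives $-F'(s)\le\ell e^{\ell(T-s)}(F(T)+L)$.

Finally, $F\le D$ by convexity of $\psi$ in $\alpha$. At time $s$, the value of $J$ at $\alpha=1$ is $\mathcal I(f_s|g_s)$. By (3), $J\ge e^{-2/5}\mathcal I(f_s|g_s)$ for every $\alpha$. Since $\int_0^1\kappa\,d\alpha=1/12$ and $12e^{2/5}<18$, the lemma follows. ∎

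We now choose the reference density in Lemma 2 by guessing the class.

**Lemma 4 (Risk Bound).** *For a decision problem with $m\ge2$ log-concave densities and $0<t<t'$,*
$$R(t')-R(t)\le3200\,\Lambda(n,m)\log(t'/t).$$

*Proof.* If $\log m>n$, use (1). Otherwise let $L=\log m$, take $\ell$ as in Lemma 3, and set $\tau=1/\ell\le1/2$ and $T=6+\tau$.

*Step 1: densities of width $1$.* Assume that all $f_k$ have width $1$. We claim that
$$R(t')-R(6)\le35\sqrt L\,\log\frac{u_T(t')}{u_T(6)},\qquad 6<t'<T.\tag{5}$$

Define $s$ by $u_T(s)=u_T(6)/2$. Explicitly, $s=6-6\tau/(6+2\tau)$, so $s\ge5$ and $T-s\le2\tau$. Put
$$h_{kj}=\log(f_{k,s}/f_{j,s}),\qquad\mathcal I_{kj}=\mathcal I(f_{k,s}|f_{j,s}),\qquad D_{kj}=-\log\int\sqrt{f_{k,T}f_{j,T}}.$$
Given $Y_T$, draw a guess $K'\sim w^{Y_T}$, conditionally independent of everything else.

Apply Lemma 2 to $R^y$, between the noise levels $u_T(6)$ and $u_T(t')$, with reference $g=f_j^y$. By Lemma 1, the relative entropies that appear are those between the laws of $Y_s$ given $(K,Y_T)=(k,y)$ and given $(K,Y_T)=(j,y)$. These laws are proportional to $f_{k,s}(z)\gamma_{T-s}(y-z)$ and $f_{j,s}(z)\gamma_{T-s}(y-z)$, and so have width $2\tau$. By (S2), the relative entropy is at most
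$$\tau\,\mathrm E\big[|\nabla h_{kj}(Y_s)|^2\,\big|\,K=k,\ Y_T=y\big].$$
Averaging over $j\sim w^y$ and over $y$, and using Jensen's inequality, gives
$$R(t')-R(6)\le\tfrac32\Big(\tau\,\mathrm E|\nabla h_{KK'}(Y_s)|^2\Big)^{1/2}\log\frac{u_T(t')}{u_T(6)}.\tag{6}$$

The guess is typically close to the truth. Indeed,
$$\Pr(K=k,K'=j)=\int\frac{w_kf_{k,T}\;w_jf_{j,T}}{\sum_iw_if_{i,T}}\le\sqrt{w_kw_j}\,e^{-D_{kj}},$$
because the denominator dominates the geometric mean of the two factors above it. Thus $\mathrm Ee^{D_{KK'}}\le(\sum_k\sqrt{w_k})^2\le m$, and $\mathrm ED_{KK'}\le L$. Lemma 3 now gives
$$\mathrm E\,\mathcal I_{KK'}\le36e^2\,\ell L.$$

It remains to handle the dependence between $K'$ and $Y_s$. Let
$$\xi=\max_j\big(|\nabla h_{Kj}(Y_s)|-\mathcal I_{Kj}^{1/2}\big)_+ .$$
The density $f_{k,s}$ has width $1+s$. Under it, $|\nabla h_{kj}|$ has mean at most $\mathcal I_{kj}^{1/2}$, and this function is Lipschitz with constant $1/(s(1+s))$. By (S1) and a union bound, $\Pr(\xi^2>x)\le me^{-2x}$. Hence $\mathrm E\xi^2\le(L+1)/2\le2L$, and
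$$\tau\,\mathrm E|\nabla h_{KK'}(Y_s)|^2\le2\tau\big(\mathrm E\,\mathcal I_{KK'}+\mathrm E\xi^2\big)\le(72e^2+2)L .$$
Inserting this in (6) proves (5).

*Step 2: general log-concave densities.* Fix a noise level, and rescale space so that it equals $6/7$. Apply Lemma 1 with $1$ in place of $T$. Every conditioned density has width $1$, and $u_1(6/7)=6$. For $t'$ slightly above $6/7$, averaging (5) gives
$$R(t')-R(6/7)\le35\sqrt L\,\log\frac{u_T(u_1(t'))}{u_T(6)} .$$
Since $d\log u_T/d\log t=T/(T-t)$, the upper right derivative of $R$ with respect to $\log t$ is at most
$$35\sqrt L\cdot6.5\,\ell\cdot7\le1600\,\ell\sqrt L\le3200\,\Lambda(n,m).$$
This derivative is invariant under rescaling, so the bound holds at every noise level. Continuity of $R$ completes the proof. ∎

Le Cam's duality between risks and attainable decision rules [15] converts this into a statement about confusion matrices.

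**Theorem 1 (Noise Sensitivity Bound).** *Consider an assay on $\mathbb R^n$ of complexity at most $m$, and let $0<t<t'$ and $C=3200$. For every $\mathrm P\in\mathcal M(t)$ there is a $\mathrm P'\in\mathcal M(t')$ with*
$$\tfrac12\|\mathrm P'-\mathrm P\|_1\le C\Lambda(n,m)\log(t'/t).$$
*In particular,*
$$0\le\rho^\star(t')-\rho^\star(t)\le C\Lambda(n,m)\log(t'/t).\tag{7}$$
*For arbitrary densities, the same statements hold with $\sqrt{n/8}$ in place of $C\Lambda(n,m)$.*

*Proof.* Let $\mathcal B$ be the compact convex set of nonnegative $c\times c$ matrices $B$ with $\sum_k\max_jB_{j,k}\le1$. If $E$ has zero column sums, then $\frac12\|E\|_1=\max_{B\in\mathcal B}\langle B,E\rangle$, where the inner product is entrywise. Put
$$R_B(t)=\min_{\mathrm P\in\mathcal M(t)}\langle B,\mathrm P\rangle=\int\min_j\sum_kB_{j,k}\,p_{k,t}.$$

Write $p_k=\sum_ia_{i,k}f_i$ as in Definition 2. The numbers $B'_{j,i}=\sum_kB_{j,k}a_{i,k}$ satisfy $\sum_i\max_jB'_{j,i}\le1$. They can therefore be written as $A_{j,i}w_i$, with $A_{j,i}\in[0,1]$ and $w$ a probability vector. Thus $R_B$ is the risk of a decision problem with $m$ log-concave densities.

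Since $\mathcal M(t')$ is compact and convex, the minimax theorem gives
$$\min_{\mathrm P'\in\mathcal M(t')}\tfrac12\|\mathrm P'-\mathrm P\|_1=\max_{B\in\mathcal B}\big[R_B(t')-\langle B,\mathrm P\rangle\big]\le\max_{B\in\mathcal B}\big[R_B(t')-R_B(t)\big].$$
Lemma 4 proves the first claim, and the triangle inequality gives the upper bound in (7). Exchanging $t$ and $t'$ in this display and using (R1) shows that $\mathcal M(t')\subset\mathcal M(t)$, which gives the lower bound. For arbitrary densities, take $f_k=p_k$ and use (1). ∎

## 4. Maximizing the Growth of $\rho^\star$

We now show that (7) is sharp for all $n$ and $m$, and that the extreme slope can persist through essentially the whole useful range $0<\rho^\star<1/2$.

**Theorem 2 (Steepest Assays).** *For every $\epsilon\in(0,1/4)$ there is a constant $C_\epsilon$ with the following property. For all $n\ge1$ and $m\ge2$, there exist*

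*(a) an assay on $\mathbb R^n$ with $m$ smooth, strictly log-concave classes, and*

*(b) a binary assay on $\mathbb R^n$ of complexity at most $m$, with $p_1$ log-concave,*

*each of which has noise levels $0<t_-<t_+$ satisfying*
$$\rho^\star(t_-)\le\epsilon,\qquad\rho^\star(t_+)\ge\tfrac12-\epsilon,\qquad\log\frac{t_+}{t_-}\le\frac{C_\epsilon}{\Lambda(n,m)}.$$

*Proof.* Let $\theta\ge2$ be a large constant, to be chosen in terms of $\epsilon$. Terms written $o(1)$ tend to zero as $\theta\to\infty$, uniformly in $n$ and $m$. Steps 1–4 treat the case $n\ge N\log m$, where $N=N(\theta)\ge1$ is defined in Step 2. There $L=\log m$.

*Step 1: rippled Gaussians.* Let $\omega^2\ge64\theta$ and $b=1/(4\omega^2)$. For $\sigma\in\{-1,1\}^n$, define the probability density
$$g_\sigma(x)=\gamma_1(x)\prod_{i=1}^n(1+\sigma_ib\sin\omega x_i).$$
Since $b\omega^2/(1-b)\le1/3$, we have $\nabla^2\log g_\sigma\preceq-\frac23\mathrm I$. Convolution gives
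$$g_{\sigma,t}(y)=\gamma_{1+t}(y)\prod_i\Big(1+\sigma_ia\sin\frac{\omega y_i}{1+t}\Big),\qquad a=a(t)=b\,e^{-\omega^2t/(2+2t)} .$$
The average of $g_{\sigma,t}$ over all $\sigma$ is $\gamma_{1+t}$.

Under $g_{\sigma,t}$, the variable $\imath_\sigma=\log(g_{\sigma,t}/\gamma_{1+t})$ is a sum of independent terms, and its law does not depend on $\sigma$. Its mean is
$$M(t)=n\,\mathrm E\,\zeta(a\sin\nu Z),$$
where $Z\sim N(0,1)$, $\nu=\omega/\sqrt{1+t}$, and
$$\zeta(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
The series shows that $x^2/2\le\zeta(x)\le x^2$ and $x\zeta'(x)\ge2\zeta(x)$ for $|x|<1$.

Restrict attention to $t\in[1,3]$. Then $\mathrm E\sin^2\nu Z\ge1/4$, so
$$na^2/8\le M\le na^2,\qquad\operatorname{Var}\imath_\sigma\le4na^2\le32M.\tag{8}$$
We also have $a'/a\le-\omega^2/32$ and $|\nu'/\nu|\le1/4$. Moreover,
$$\big|\nu\,\partial_\nu\mathrm E\,\zeta(a\sin\nu Z)\big|=\big|\mathrm E\,(Z^2-1)\zeta(a\sin\nu Z)\big|\le2a^2.$$
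Combining these estimates with $\omega^2\ge128$ gives
$$(\log M)'\le-\omega^2/16+4\le-\omega^2/32.\tag{9}$$

*Step 2: choice of frequency and noise levels.* The quantity $M(2)/n$ is a positive continuous function of $\omega$ alone and tends to zero as $\omega\to\infty$. Let $1/N$ be its value at $\omega^2=64\theta$. If $n\ge NL$, we may choose $\omega^2\ge64\theta$ with $M(2)=L$. By (8),
$$en/L\le128e\,\omega^4e^{2\omega^2/3}\le e^{\omega^2},$$
so $\omega^2\ge\log(en/L)$. Set
$$t_\pm=2\pm\frac{32\theta}{\omega^2\sqrt L}\in[1,3].$$
Then $\log(t_+/t_-)\le64\theta/\Lambda(n,m)$. By (9),
$$M(t_-)\ge Le^{\theta/\sqrt L},\qquad M(t_+)\le Le^{-\theta/\sqrt L}.$$
At both noise levels, therefore,
$$\frac{M}{(M-L)^2}\le\frac1{4L\sinh^2\big(\theta/(2\sqrt L)\big)}\le\frac1{\theta^2}.$$

At each level define $\lambda=M+\theta^{-1/2}(L-M)$ and $E_\sigma=\{\imath_\sigma>\lambda\}$. Note that $\int_{E_\sigma}\gamma_{1+t}\le e^{-\lambda}$. Chebyshev's inequality and (8) give
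$$\text{at }t_-:\qquad\int_{E_\sigma^c}g_{\sigma,t}\le\frac{32}\theta,\qquad me^{-\lambda}=o(1),\tag{10}$$
$$\text{at }t_+:\qquad\int_{E_\sigma}g_{\sigma,t}\le\frac{32}\theta,\qquad \frac{e^\lambda}m\le\frac12+o(1).\tag{11}$$
The second estimate in (10) uses $M-L\ge\theta\sqrt L$. The second estimate in (11) uses $L-M\ge L(1-e^{-\theta/\sqrt L})$. This last expression increases with $L$, so it is at least $(1-e^{-\theta})\log2$. When $L\ge\theta^2$ it is at least $\theta^2(1-1/e)$, and then $e^\lambda/m=o(1)$ at $t_+$.

*Step 3: the assay in (a).* Draw $2m$ independent uniform words $\sigma^1,\dots,\sigma^{2m}$, and take the $g_{\sigma^k}$ as classes. At $t_-$, assign $y$ to the first $k$ with $y\in E_{\sigma^k}$, and arbitrarily if there is none. Averaged over the words, each class has error at most
$$32/\theta+2me^{-\lambda}=o(1).$$
Fix words whose average error meets this bound. Keep the $m$ classes with the smallest errors, each of which is at most twice the average. Give the discarded domains to any retained class. The resulting assay has $\rho^\star(t_-)=o(1)$.

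At $t_+$, we have $g_{\sigma,t}\le e^\lambda\gamma_{1+t}$ outside $E_\sigma$. Every partition therefore satisfies
$$\min_kP_{k,k}\le\frac1m\sum_kP_{k,k}\le\frac{32}\theta+\frac{e^\lambda}m\le\frac12+o(1).$$

*Step 4: the assay in (b), when $L\ge\theta^2$.* Let $p_1=\gamma_1$, and let $p_2$ be the average of $g_\sigma$ over $m-1$ independent uniform words. At $t_-$, take $D_2$ to be the union of their sets $E_\sigma$. By (10), both errors are $o(1)$ for every choice of words.

At $t_+$, split each $g_{\sigma,t}$ into its parts on and off $E_\sigma$. The parts on $E_\sigma$ contribute at most $64/\theta$ to $\mathrm E\|p_{2,t}-p_{1,t}\|_{L^1}$. The average of the other parts has pointwise variance at most $e^\lambda\gamma_{1+t}^2/(m-1)$. Hence
$$\mathrm E\|p_{2,t}-p_{1,t}\|_{L^1}\le64/\theta+(2e^\lambda/m)^{1/2}=o(1).$$
Fix words meeting this bound, and use $\rho^\star\ge\frac12-\frac14\|p_{2,t}-p_{1,t}\|_{L^1}$.

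*Step 5: the remaining parameters.* Fix $\theta$ so that the errors in Steps 3 and 4 are at most $\epsilon/2$. If $n\ge N\log m$ but $\log m<\theta^2$, then $\Lambda(n,m)\le2\theta\Lambda(n,2)$. The two-class assay from Step 3 then serves for (b).

Suppose that $2N\le n<N\log m$. Use the preceding constructions with $m'=\lfloor e^{n/N}\rfloor\le m$. Since $\log m'\ge n/(2N)$,
$$\Lambda(n,m)\le2\sqrt n\le2\sqrt{2N}\,\Lambda(n,m').$$

Suppose instead that $n<2N$. Then $\Lambda(n,m)$ is bounded in terms of $\epsilon$. Use two unit-covariance Gaussians with means $\pm de_1$, for which $\rho^\star(t)=\Pr(Z>d/\sqrt{1+t})$. Take $t_-=1$, and choose $d$ and then $t_+$ large in terms of $\epsilon$.

In the last two cases, (a) may require more classes. Append unit-covariance Gaussians whose means are far from the origin and from one another. This cannot decrease $\rho^\star$, since the new domains can be merged into $D_1$. Giving each new class a large ball around its mean shows that $\rho^\star(t_-)$ increases by at most $\epsilon/2$ when the means are sufficiently distant. ∎

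**Remark 1.** The two factors in $\Lambda$ have separate sources. The ripples have frequency of order $\sqrt{\log(en/L)}$, so the information they carry decays at a rate of order $\log(en/L)$. The assay then fails over a change in information from about $L+\sqrt L$ to $L-\sqrt L$, a relative change of order $L^{-1/2}$.

## 5. Discussion

### 5.1. Effects of Shape, Dimension, and Number of Classes

Theorems 1 and 2 determine the largest Lipschitz constant of $\rho^\star$ as a function of $\log t$, up to absolute constants.

| Assays on $\mathbb R^n$ | Largest slope |
|---|---|
| Two log-concave classes | $\log(en)$ |
| $c\le e^n$ log-concave classes | $\sqrt{\log c}\,\log(en/\log c)$ |
| Two classes built from $m\le e^n$ log-concave components | $\sqrt{\log m}\,\log(en/\log m)$ |
| Two classes, only one required to be log-concave | $\sqrt n$ |
| Arbitrary classes | $\sqrt n$ |

The last two rows recover the familiar width of coding thresholds. The first three show that this extreme behavior requires exponentially many classes or components.

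### 5.2. Noise Tolerance in Assay Optimization

Suppose that an assay has margin $\delta=1-2\rho^\star(t)>0$. By (7), it retains margin $\delta/2$ whenever
$$0\le\log(t'/t)\le\frac{\delta}{4C\Lambda(n,m)}.$$
Throughout this range, diagonal dominance remains attainable, and the factor $(1-2\rho^\star)^{-2}$ in the prevalence bound of [1] grows by at most four. The partition may have to be re-optimized for the new instrument. Theorem 2 shows that the dependence of this tolerance on $n$ and $m$ cannot be improved.

Rankings behave in the same way. If two assays of complexity at most $m$ have optimal radii differing by $\delta$, their order persists while $|\log(t'/t)|<\delta/(C\Lambda(n,m))$. Conversely, compare an assay from Theorem 2, with $\epsilon=1/8$, against two very broad Gaussians whose radius stays near $1/4$ on $[t_-,t_+]$. Their order reverses within a window of width $O(1/\Lambda(n,m))$.

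### 5.3. Further Open Directions

Our constant $C$ is too large for numerical certification of typical low-dimensional assays, where the elementary bound $\sqrt{n/8}$ is smaller. The optimal constant is unknown even for two classes. It is also open whether the logarithmic law survives when log-concavity is weakened to convexity of the superlevel sets of the densities, or when the noise is not Gaussian.
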